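# Worst-Case Convergence Rates of One-Sided Dynamic Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided dynamic principal components (ODPC) are known to recover the common part of a one-factor model for $m$ series when the loadings at different lags are asymptotically orthonormal. We study the worst-case population mean squared error per series when the loadings are only bounded in mean square. For one factor loaded with $k$ lags, and one component with enough lags, the error has exact order $m^{-1/2}$ if $k=1$ and $m^{-1/3}$ if $k=2$. For each fixed $k\ge3$ its order lies between $m^{-1/3}$ and $m^{-1/4}$. For $q$ factors loaded with one lag, and $r\ge q$ jointly fitted components with enough lags, the exact order is $m^{-1/(\nu+1)}$, where $\nu=\lfloor q/(r-q+1)\rfloor$. In that model the usual order $1/m$ therefore requires $2q$ components, as many as static principal components need. The lower bounds hold for one-sided filters of any length, in examples where two-sided components have error of order $1/m$. The two-lag bound also holds for one-step forecasts.

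## 1 Introduction

A large panel of time series driven by a few dynamic factors can be summarized in several ways. Stock and Watson (2002) use ordinary principal components, which spend one component on each lag of each factor. The dynamic components of Brillinger (1981), applied to factor models by Forni et al. (2000), need only one per factor, but they involve future observations. So do the generalized components of Peña and Yohai (2016), whose consistency was proved by Smucler (2019).

Peña, Smucler and Yohai (2019), henceforth PSY, introduced ODPC, in which both the component and the reconstruction use only present and past values. Their Theorem 3 shows that one population ODPC recovers the common part of a one-factor model as $m\to\infty$. (We follow the numbering of the arXiv version.) It gives no rate. It also relies on their Condition 2(a), which requires the Gram matrix of the loadings at the different lags, divided by $m$, to tend to the identity. In particular, every linear combination of the lags must be a strong static factor. Gersing et al. (2023) argue that weakly loaded lags should be expected in practice.

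Several lines of work bear on what happens without this condition. Onatski (2012) and Bai and Ng (2023) study static components with weak loadings. Anderson and Deistler (2008) and Forni et al. (2015) obtain one-sided inverses for generic rational loadings, and Gersing (2024) recovers the shocks from the past under a minimum phase condition. The size of such inverses is the subject of corona estimates: see Treil (2004) for matrices, and Fricain et al. (2023) for a sharp quadratic bound in Bézout's identity. These results do not determine the error of ODPC. A component need not invert the loadings, since it may discard part of the signal or estimate a filtered version of the factor. A lower bound must exclude every such compromise, and an upper bound must always find a good one. We know of no earlier worst-case rates for ODPC.

In Section 2 we define the worst-case error. In Section 3 we prove that one ODPC is uniformly consistent in the one-factor model without Condition 2(a), and we give a two-lag example in which no single one-sided component has error of smaller order than $m^{-1/3}$. In Section 4 we find, for one-lag models with any number of factors, the exact trade-off between the rate and the number of jointly fitted components. Section 5 determines how many lags are needed to define the component in the one-factor model. Section 6 states what remains open, and Section 7 contains the proofs.

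## 2 One-sided components and their worst-case error

Polynomials have real coefficients unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $L$ for the lag operator. For a matrix polynomial $P(x)=\sum_hP_hx^h$ we put $|P|^2=\sum_h\|P_h\|_F^2$. Consider the model

$$
z_t=\chi_t+e_t,\qquad \chi_t=B(L)f_t=\sum_{h=0}^kB_hf_{t-h},
$$

where $z_t\in\mathbb R^m$ is observed and $f_t\in\mathbb R^q$ is the vector of factors.

**Condition 1.**

(a) $|B|^2\le2m$.

(b) The processes $f_t$ and $e_t$ are second order stationary with mean zero, and their covariance matrices have spectral norm at most one.

(c) $\mathbb E f_te_s^\top=0$ for all $t,s$.

Other numerical bounds in (a) and (b) would only change the constants below.

A system of $r$ one-sided components consists of an $r\times m$ matrix polynomial $A$ and an $m\times r$ matrix polynomial $C$. The components are $A(L)z_t$, and the reconstruction is

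$$
\widehat z_t=C(L)A(L)z_t. \tag{1}
$$

Given $k_1$ and $k_2$, we call $(A,C)$ *admissible* if $\deg A\le k_1$ and $\deg C\le k_2$. We call an admissible pair *optimal* if $\mathbb E\|z_t-\widehat z_t\|^2$ exceeds its infimum over admissible pairs by at most one. This includes all exact minimizers and avoids questions of existence.

For $r=1$ the minimizers are the population ODPC of PSY, which their Theorem 1 identifies as the large-sample limits of the estimates. For $r>1$ our definition fits the components jointly. PSY extract them successively from residuals, but the resulting reconstruction still has the form (1), so our lower bounds cover it.

The worst-case error per series is

$$
\mathcal R_m=\sup\ \frac1m\,\mathbb E\|\chi_t-\widehat z_t\|^2,
$$

where the supremum is over all models satisfying Condition 1 and all optimal pairs. The integers $q,k,r,k_1,k_2$ are fixed, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on them. The benchmark is the order $1/m$.

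**Proposition 1.** *Assume Condition 1.*

*(a) If $r=q(k+1)$, then $\mathcal R_m=O(1/m)$, even for $k_1=k_2=0$.*

*(b) Let $q=r=1$ and $k_2\ge k$. If the Gram matrix of $B_0,\dots,B_k$ has smallest eigenvalue at least $\lambda m>0$, every optimal pair has error per series $O(1/(\lambda m))$.*

Part (b) gives the rate $1/m$ under Condition 2(a) of PSY.

## 3 Rates of convergence with one factor

**Theorem 1.** *Let $q=r=1$, $k\ge1$, $k_1\ge k-1$ and $k_2\ge k$. Then, for $m\ge2$,*

$$
\mathcal R_m\asymp m^{-1/2}\quad\text{if }k=1,\qquad\qquad \mathcal R_m\asymp m^{-1/3}\quad\text{if }k=2,
$$

$$
m^{-1/3}\lesssim\mathcal R_m\lesssim m^{-1/4}\quad\text{if }k\ge3.
$$

Consistency thus needs neither a lower bound on the loadings nor cross-sectionally uncorrelated errors. Moreover, the exponent stays bounded away from zero as the number of lags grows.

The lower bound for $k\ge2$ comes from the following model. In all our examples the entries of $f_t$ and $e_t$ are independent standard normal variables, also independent over time. Series not assigned to a group have zero loadings.

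**Example 1.** Let $n=\lfloor m/2\rfloor$ and $\delta=n^{-1/6}/16$. Form two groups of $n$ series, with common parts

$$
\chi^{(1)}_t=\delta f_t+f_{t-2},\qquad \chi^{(2)}_t=\delta f_{t-1}.
$$

The factor is strong at every frequency. Brillinger's first component projects, frequency by frequency, onto the span of the loadings, so its error per series is exactly $1/m$.

A one-sided component can ignore the second group, at a cost of order $\delta^2$ per series. It can instead estimate $f_t$ through the identity $\delta\chi_t^{(1)}-\chi^{(2)}_{t-1}=\delta^2f_t$, at a cost of order $1/(n\delta^4)$. Both costs have order $n^{-1/3}$, and no other choice improves this order.

The same obstruction affects forecasts. Let $\chi_{t+1|t}=\mathbb E(z_{t+1}\mid f_s,e_s,\ s\le t)$. The mean squared error of a forecast $\widehat z_{t+1|t}$ exceeds that of $\chi_{t+1|t}$ by $\mathbb E\|\chi_{t+1|t}-\widehat z_{t+1|t}\|^2$, which we call its *excess error*.

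**Theorem 2.** *In Example 1, for $r=1$ and polynomials $A,C$ of any degrees,*

$$
\mathbb E\|\chi_t-C(L)A(L)z_t\|^2\ge\frac{n^{2/3}}{1024},\qquad 
\mathbb E\|\chi_{t+1|t}-C(L)A(L)z_t\|^2\ge\frac{n^{2/3}}{1024}.
$$

*In contrast, there is a forecast based on the two group averages and one lag whose excess error is $1+512\,n^{1/3}$.*

We have not optimized the constants. The lower bounds do not depend on the degrees, so they pass to mean-square limits. They therefore cover the forecasts of PSY based on one population component and any fixed linear forecast of that component from its own past. Per series, such forecasts have excess error at least of order $m^{-1/3}$, while two static averages achieve $m^{-2/3}$.

The loadings in Example 1 change with $m$, whereas PSY consider a single infinite panel. The lower bounds survive in that setting.

**Proposition 2.** *There is a Gaussian panel $\{z_{t,j}:t\in\mathbb Z,\ j\in\mathbb N\}$ with one factor and two lags that satisfies Conditions 1–4 of PSY except 2(a), and has the following property. For infinitely many $m$, every one-component reconstruction of its first $m$ series has error per series $\gtrsim m^{-1/3}$. The same holds for the excess error of one-component linear forecasts.*

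## 4 Rates of convergence with several factors

With several factors a single lag already produces slow rates, and the exponent can be found for every $r\ge q$.

**Theorem 3.** *Let $k=1$, $r\ge q$, $m\ge r+1$ and $\nu=\lfloor q/(r-q+1)\rfloor$.*

*(a) If $k_1\ge\nu$ and $k_2\ge1$, then $\mathcal R_m\asymp m^{-1/(\nu+1)}$.*

*(b) If $r<2q$, then in Example 2 below, with $n=\lfloor m/(r+1)\rfloor$, every system of $r$ one-sided components of any degrees satisfies*

$$
\mathbb E\|\chi_t-\widehat z_t\|^2\ge\frac{n^{\nu/(\nu+1)}}{52}.
$$

One component per factor thus gives the rate $m^{-1/(q+1)}$. With six factors, for instance, the rates are as follows.

| $r$ | 6 | 7 | 8 | 9 to 11 | 12 |
|---|---|---|---|---|---|
| Order of $\mathcal R_m$ | $m^{-1/7}$ | $m^{-1/4}$ | $m^{-1/3}$ | $m^{-1/2}$ | $m^{-1}$ |

**Example 2.** Let $\delta=n^{-1/(2\nu+2)}/2$. Let $J$ be the $\nu\times\nu$ cyclic shift matrix and $\iota$ the first coordinate vector. Let $b(x)$ be block diagonal, with $r-q+1$ blocks equal to

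$$
\begin{pmatrix}xI_\nu-\delta J\\ \delta\,\iota^\top\end{pmatrix}
$$

and $q-\nu(r-q+1)$ scalar blocks equal to one. Then $b$ has $r+1$ rows and $q$ columns. Assign each entry of $b(L)f_t$ as the common part of a group of $n$ series.

All singular values of $b(x)$ are at least $1/2$ when $|x|=1$, so all $q$ dynamic factors are strong. The first $q$ components of Brillinger have error per series $q/m$.

## 5 The number of lags in the component

The comparison filter in the consistency proof of PSY uses only contemporaneous data, so $k_1$ plays no role there. Without their Condition 2(a), the requirement $k_1\ge k-1$ of Theorem 1 cannot be weakened.

**Proposition 3.** *If $q=r=1$ and $k_1\le k-2$, then $\liminf_m\mathcal R_m>0$ for every fixed $k_2$.*

## 6 Conclusions and open problems

The consistency theorem of PSY extends to all loadings bounded in mean square, provided enough lags are used. The rate $1/m$ available under their assumptions does not extend. The loss is present at the population level and for filters of any length, so neither longer samples nor more lags remove it.

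Our results leave three questions open. For one factor and $k\ge3$ we have not determined the exponent, which lies between $1/4$ and $1/3$. For several factors, the upper bound in Theorem 3 is proved only for one lag and jointly fitted components. Finally, we have not studied the additional error from estimating the filters in finite samples.

## 7 Appendix

For a polynomial of bounded degree, $P=O(\eta)$ means $|P|=O(\eta)$. For bounded degrees, $|PQ|=O(|P||Q|)$ whatever the matrix sizes.

We often use the following facts about a monic polynomial $p=O(1)$ of bounded degree. Its roots are bounded. The quotient and remainder of a polynomial $g$ of bounded degree on division by $p$ are $O(|g|)$. In particular, $pg=O(\eta)$ implies $g=O(\eta)$.

### 7.1 Upper bounds

**Lemma 1.** *Assume Condition 1 and put $b=B/\sqrt{2m}$. For any admissible $(A,C)$, the error per series of every optimal pair is*

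$$
O\big(|b-CAb|^2+(1+|CA|^2)/m\big).
$$

*Proof.* For an admissible pair let $\Delta^2=\mathbb E\|\chi_t-\widehat z_t\|^2$. The vector $\chi_t-\widehat z_t$ lies in the span of the columns of the $B_h$ and $C_h$. This is a nonrandom space of dimension at most $D=q(k+1)+r(k_2+1)$, and the projection of $e_t$ onto it has mean squared norm at most $D$. By the Cauchy–Schwarz inequality,

$$
\big|\,\mathbb E\|z_t-\widehat z_t\|^2-\mathbb E\|e_t\|^2-\Delta^2\big|\le2\sqrt D\,\Delta .
$$

If $\Delta_*$ corresponds to an optimal pair, it follows that $(\Delta_*-\sqrt D)^2\le(\Delta+\sqrt D)^2+1$. Hence $\Delta_*\le\Delta+2\sqrt D+1$. Finally,

$$
\chi_t-\widehat z_t=(B-CAB)(L)f_t-(CA)(L)e_t,
$$

so the triangle inequality gives $\Delta=O(|B-CAB|+|CA|)$. ∎

*Proof of Proposition 1.* For (a), let $CA$ be the constant orthogonal projection onto the span of the columns of the $B_h$. For (b), there is a constant vector $a$ with $a^\top b(x)=1$ and $\|a\|^2\le2/\lambda$, and we take $A=a^\top$, $C=b$. In both cases $CAb=b$, and Lemma 1 applies. ∎

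We say that *exponent $\nu$ is attainable* if, for every $m$, every $m\times q$ polynomial $b$ with $\deg b\le k$ and $|b|\le1$, and every $\delta\in(0,1]$, some admissible pair satisfies

$$
b-CAb=O(\delta),\qquad CA=O(\delta^{-\nu}).
$$

Taking $\delta=m^{-1/(2\nu+2)}$ in Lemma 1 then gives

$$
\mathcal R_m=O(m^{-1/(\nu+1)}). \tag{2}
$$

The next proof adapts the staircase reduction of matrix pencils (Van Dooren, 1979).

**Lemma 2.** *Under the assumptions of Theorem 3(a), exponent $\nu$ is attainable.*

*Proof.* Put $d=r-q$. We may multiply $b$ on the right by constant orthogonal matrices. At stage $i$ we will have a $j\times m$ polynomial $H$ such that

$$
j\ge i(d+1),\qquad Hb=[I_j,\,0],\qquad \deg H\le i-1,\qquad H=O(\delta^{-i}).
$$

At stage $0$ we take $j=0$ and $H$ empty.

Split $b=[b^{(1)},b^{(2)}]$ into $j$ and $s=q-j$ columns, and set $N=I_m-b^{(1)}H$. Then $Nb=[0,b^{(2)}]$ and $\deg N\le i$. Also $MN=O(\delta^{-i}\|M\|_F)$ for any constant matrix $M$. Let $\Lambda=[b^{(2)}_0,b^{(2)}_1]$ be the $m\times2s$ coefficient matrix of $b^{(2)}$.

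Suppose that at most $s+d$ singular values of $\Lambda$ exceed $\delta$, which includes the case $s=0$. Let $U$ contain the corresponding left singular vectors, and take

$$
A=\begin{pmatrix}H\\U^\top N\end{pmatrix},\qquad C=[b^{(1)},U].
$$

This uses at most $j+s+d=r$ components, with $\deg A\le i$ and $\deg C\le1$. Moreover $CA=O(\delta^{-i})$ and $b-CAb=[0,(I-UU^\top)b^{(2)}]=O(\delta)$, so we stop.

Otherwise, the right singular vectors with singular values above $\delta$ span a subspace of $\mathbb R^{2s}$ of dimension at least $s+d+1$. It meets $\mathbb R^s\times\{0\}$ in dimension at least $d+1$. After rotating the last $s$ columns of $b$, there is therefore a constant matrix $M$ with $\|M\|\le1/\delta$ and $Mb^{(2)}=[I_{d+1},0]$. Appending the rows of $MN$ to $H$ gives stage $i+1$.

Since $i(d+1)\le j\le q$, we stop at a stage $i\le\nu$. ∎

When $q=r=1$ we write $A=a^\top$ and $C=c$.

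**Lemma 3.** *Under the assumptions of Theorem 1, exponent $k$ is attainable for $k=1,2$.*

*Proof.* Write $b=\Lambda(1,x,\dots,x^k)^\top$ and identify polynomials with their coefficient vectors. Let $\mathcal U$ be spanned by the right singular vectors of $\Lambda$ with singular values above $\delta$. Every $g\in\mathcal U$ equals $a^\top b$ for a constant vector $a$ with $\|a\|\le|g|/\delta$.

If $\dim\mathcal U\le1$, take both $a$ and $c$ to be a leading left singular vector. If $\dim\mathcal U=k+1$, solve $a^\top b=1$ and take $c=b$.

The remaining case is $k=2$ and $\dim\mathcal U=2$. Let $p_1,p_2$ be an orthonormal basis of $\mathcal U$, and let $\eta=(\eta_0,\eta_1,\eta_2)$ be their cross product, a unit normal to $\mathcal U$. The Sylvester determinant of $p_1,xp_1,p_2,xp_2$ is $\pm(\eta_1^2-\eta_0\eta_2)$.

If this determinant has modulus above $\delta$, Cramer's rule gives $1=g_1p_1+g_2p_2$ with $\deg g_i\le1$ and $g_i=O(1/\delta)$. Hence $a^\top b=1$ for some $a=O(\delta^{-2})$ of degree at most one, and we take $c=b$.

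Otherwise consider the symmetric matrix $\left(\begin{smallmatrix}\eta_0&\eta_1\\\eta_1&\eta_2\end{smallmatrix}\right)$. Its Frobenius norm is at least one and its determinant has modulus at most $\delta$, so it has an eigenvalue of modulus at most $\sqrt2\,\delta$. Let $(\varphi_0,\varphi_1)$ be a corresponding unit eigenvector, and put $\varphi=\varphi_0+\varphi_1x$.

Both $\varphi$ and $x\varphi$ have inner product $O(\delta)$ with $\eta$. They are unit vectors whose mutual inner product has modulus at most $1/2$, so the plane they span makes an angle $O(\delta)$ with $\mathcal U$. Therefore $b=c\varphi+O(\delta)$ with $\deg c\le1$ and $c=O(1)$. Choose a constant $a=O(1/\delta)$ such that $a^\top b$ is the projection of $\varphi$ onto $\mathcal U$. Then $b-ca^\top b=O(\delta)$. ∎

For general $k$ we need an approximate common divisor of the entries of $b$ that can also be computed from $b$ with moderate coefficients. Approximate divisors are studied, under gap conditions on singular values, by Emiris et al. (1997). The next lemma needs no gap, and its exponent does not depend on the degree. The choice of roots in its second step is modelled on weighted Fekete points (Saff and Totik, 1997).

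We use Koebe's theorem (Duren, 1983): if $g$ is analytic and injective on $|\tau|<\tau_0$, its image contains the open disc with centre $g(0)$ and radius $\tau_0|g'(0)|/4$.

**Lemma 4.** *Let $F=O(1)$ be a matrix polynomial of degree $k\ge1$, with at most $k+1$ rows and columns, and with $F_{11}$ monic of degree $k$. Suppose that all its $2\times2$ minors are $O(\varepsilon)$, where $0<\varepsilon\le1$. Then there are $j\in\{0,\dots,k\}$ and real vector polynomials $c,\psi=O(1)$, of degrees at most $j$ and $k-j$ respectively, such that*

$$
F=c\,\psi^\top+O(\varepsilon^{1/4}).
$$

*Proof.* By changing the constant term of $F_{11}$ by at most $\varepsilon$, we may assume that its roots are simple.

*Step 1: a scalar combination with stable roots.* For $\theta=(u,v)$ let $p_\theta=u^\top Fv$. Let $\theta_0$ be the pair of first coordinate vectors, so that $p_{\theta_0}=F_{11}$. Fix a constant $\kappa>0$ such that the coefficient of $x^k$ in $p_\theta$ has modulus in $[1/2,2]$ for all complex $\theta$ within distance $2\kappa$ of $\theta_0$.

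The discriminant $\mathcal D(\theta)$ of $p_\theta$, taken to be $1$ if $k=1$, is a nonzero polynomial in $\theta$ of bounded degree. Choose $\theta$ to maximize $|\mathcal D|$ on the closed real ball of radius $\kappa$ about $\theta_0$. Norms on polynomials of bounded degree are equivalent, so the gradient of $\mathcal D$ is $O(|\mathcal D(\theta)|)$ on the complex ball of radius $2\kappa$. Hence $\mathcal D$ has no complex zero within some constant distance $\tau_0\in(0,\kappa]$ of $\theta$.

Put $p=p_\theta$, $y=Fv$ and $w=F^\top u$. For a root $\zeta$ of $p$, let $\rho(\zeta)$ be the minimum of $1$ and the distances from $\zeta$ to the other roots, and put $P(\zeta)=\rho(\zeta)|p'(\zeta)|$. We claim that

$$
\|y(\zeta)\|+\|w(\zeta)\|=O(P(\zeta)). \tag{3}
$$

Let $h$ be an entry of $y$ or $w$ with $h(\zeta)\ne0$. Changing one coordinate of $\theta$ by $\tau$ turns $p$ into $p+\tau h$. For complex $|\tau|<\tau_0$, this polynomial thus has $k$ simple, bounded roots. Let $\zeta(\tau)$ be the analytic branch starting at $\zeta$. Its derivative at zero is $-h(\zeta)/p'(\zeta)\ne0$.

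The branch never meets a common zero of $p$ and $h$, since simplicity of the roots would then force it to be constant. Consequently $\tau=-p(\zeta(\tau))/h(\zeta(\tau))$. The branch is therefore injective and omits the other roots of $p$. It is also bounded, so Koebe's theorem gives $|h(\zeta)/p'(\zeta)|=O(\rho(\zeta))$. This proves (3).

Rescale $u$ so that $p$ is monic. The entries of $yw^\top-pF$ are bounded combinations of minors of $F$, so

$$
yw^\top=pF+O(\varepsilon). \tag{4}
$$

At a root $\zeta$, the product $\|y(\zeta)\|\|w(\zeta)\|$ is $O(\varepsilon)$ by (4) and $O(P(\zeta)^2)$ by (3). It is therefore $O(\sqrt\varepsilon\,P(\zeta))$. Adding a sufficiently small positive number to both norms, we obtain positive numbers $Y_\zeta\ge\|y(\zeta)\|$ and $W_\zeta\ge\|w(\zeta)\|$, unchanged by conjugation of $\zeta$, such that

$$
Y_\zeta W_\zeta=O(\sqrt\varepsilon\,P(\zeta)). \tag{5}
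$$

*Step 2: splitting the roots.* Among all partitions of the roots into two sets $S,T$ that are closed under conjugation, possibly empty, choose one maximizing

$$
\frac{\prod_{\zeta\in S}Y_\zeta\ \prod_{\xi\in T}W_\xi}{\prod_{\zeta\in S,\ \xi\in T}|\zeta-\xi|}.
$$

Let $p=p_Sp_T$ be the corresponding factorization into real monic polynomials. For $\zeta\in T$ put

$$
Q_\zeta=\frac{Y_\zeta\,|p_S(\zeta)|}{W_\zeta\,|p_T'(\zeta)|}.
$$

Moving a real $\zeta$ from $T$ to $S$ multiplies the objective by $Q_\zeta$. Moving a nonreal pair $\zeta,\bar\zeta$ multiplies it by $(Q_\zeta|\zeta-\bar\zeta|)^2$. In both cases maximality gives $\rho(\zeta)Q_\zeta\le1$. Since $p'(\zeta)=p_S(\zeta)p_T'(\zeta)$, (5) yields

$$
\frac{Y_\zeta^2}{|p_T'(\zeta)|^2}=\rho(\zeta)Q_\zeta\,\frac{Y_\zeta W_\zeta}{P(\zeta)}=O(\sqrt\varepsilon).
$$

By Lagrange interpolation, the remainder of $y$ on division by $p_T$ is

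$$
\sum_{\zeta\in T}\frac{y(\zeta)}{p_T'(\zeta)}\,\frac{p_T(x)}{x-\zeta}=O(\varepsilon^{1/4}).
$$

Thus $y=c\,p_T+O(\varepsilon^{1/4})$, and by symmetry $w=\psi\,p_S+O(\varepsilon^{1/4})$. The quotients $c$ and $\psi$ are real and $O(1)$, and they have the stated degrees with $j=\#S$. Substituting in (4) gives $p\,(F-c\psi^\top)=O(\varepsilon^{1/4})$. Division by $p$ completes the proof. ∎

**Lemma 5.** *Under the assumptions of Theorem 1, exponent $3$ is attainable for every $k$.*

*Proof.* We may assume $|b|=1$. After an orthogonal change of coordinates, we may also assume that $m\le k+1$ and that the first entry $p$ of $b$ has $|p|\ge(k+1)^{-1/2}$. We prove the following statement, whose case $g=1$ gives the lemma.

(∗) There are $j\in\{0,\dots,k\}$, a vector polynomial $c=O(1)$ of degree at most $j$, and a scalar polynomial $\varphi=O(1)$ of degree at most $k-j$, such that $b=c\varphi+O(\delta)$. Moreover, for every $g=O(1)$ of degree at most $k-1+j$, there is $a=O(\delta^{-3})$ of degree at most $k-1$ with $a^\top b=g\varphi+O(\delta)$.

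*Step 1: reduction to monic $p$.* Regard each polynomial in (∗) as a homogeneous form in two variables, with degree equal to its stated bound. The two relations are then homogeneous, of degrees $k$ and $2k-1$. A rotation of the two variables changes norms by bounded factors, so it preserves (∗).

The maximum modulus of a form on the real unit circle is a norm. Some rotation therefore makes the coefficient of $x^k$ in $p$ bounded away from zero. After rescaling $b$, we may assume that $p$ is monic of degree $k$ and that $b=O(1)$.

Let $\mathcal P$ be the space of polynomials of degree less than $k$. Write $[g]$ for the coefficient of $x^{k-1}$ in $g\bmod p$. The bilinear form $[gh]$ on $\mathcal P$ has a bounded matrix, with $[x^{i+l}]=0$ for $i+l<k-1$ and $[x^{k-1}]=1$. Its determinant is thus $\pm1$, and its inverse is bounded. Hence each linear functional on $\mathcal P$ is $g\mapsto[gh]$ for a unique $h\in\mathcal P$ of comparable norm.

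*Step 2: the divisor.* Define $\mathcal T:\mathcal P\to\mathcal P^m$ by $\mathcal T\ell=\ell b\bmod p$. Choose an orthonormal basis $\ell_1,\dots,\ell_k$ of $\mathcal P$ for which the vectors $\mathcal T\ell_i$ are orthogonal. Put

$$
s_i=|\mathcal T\ell_i|,\qquad \varepsilon=\delta^4,\qquad t_i=\frac{\varepsilon}{\max(\varepsilon,s_i)}.
$$

Division by $p$ gives $t_i\ell_ib=pG_i+O(\varepsilon)$, with $G_i=O(1)$ of degree less than $k$. The matrix $F=[b,G_1,\dots,G_k]$ has first row $(p,t_1\ell_1,\dots,t_k\ell_k)$, and

$$
pF=b\,(p,t_1\ell_1,\dots,t_k\ell_k)+O(\varepsilon).
$$

Each $2\times2$ minor of $F$, multiplied by $p^2$, is thus $O(\varepsilon)$, so the minors themselves are $O(\varepsilon)$.

Lemma 4 gives $F=c\,(\varphi,\psi_1,\dots,\psi_k)+O(\delta)$. The first column reads $b=c\varphi+O(\delta)$. The first row reads $p=c_1\varphi+O(\delta)$ and $t_i\ell_i=c_1\psi_i+O(\delta)$. Hence $t_i\ell_i\varphi=p\psi_i+O(\delta)$, and therefore

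$$
[\ell_i\varphi]=O\big(\delta\max(1,s_i/\varepsilon)\big). \tag{6}
$$

*Step 3: the filter.* Define a linear functional $\mu$ on $\mathcal P^m$ by $\mu(\mathcal T\ell_i)=[\ell_i\varphi]$ whenever $s_i>\varepsilon$, and by $\mu=0$ on the orthogonal complement of these vectors. By (6), its norm is $O(\delta/\varepsilon)=O(\delta^{-3})$. Thus $\mu(h)=[\tilde a^\top h]$ for some $\tilde a\in\mathcal P^m$ with $\tilde a=O(\delta^{-3})$.

The number $[\ell_i(\tilde a^\top b-\varphi)]$ is zero if $s_i>\varepsilon$. Otherwise it equals $-[\ell_i\varphi]$, which is $O(\delta)$ by (6). It follows that $\tilde a^\top b\equiv\varphi+R\pmod p$ for some $R\in\mathcal P$ with $R=O(\delta)$.

Given $g$ as in (∗), the polynomial

$$
(g\tilde a\bmod p)^\top b-g\varphi-(gR\bmod p)
$$

is divisible by $p$, has degree at most $2k-1$, and is $O(\delta^{-3})$. Write it as $ph$. Subtracting $h$ from the first entry of $g\tilde a\bmod p$ gives the required $a$. ∎

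### 7.2 Lower bounds

In Examples 1 and 2 we have $B=\sqrt n\,Ub$. Here the columns of $U$ are the normalized indicators of the groups, and $b$ lists the group loadings. Let $D(L)f_t$ be a target with $U^\top D=\sqrt n\,\beta$, and put $F=U^\top CAU$. Since $f_t$ and $e_t$ are independent white noises,

$$
\mathbb E\|D(L)f_t-C(L)A(L)z_t\|^2=|D-CAB|^2+|CA|^2\ \ge\ n|\beta-Fb|^2+|F|^2. \tag{7}
$$

**Lemma 6.** *Let $0<\delta\le1/16$ and $b=(x^2+\delta,\ \delta x)^\top$. Let $\beta$ be either $b$ or $(x,\delta)^\top$. If $F=ca^\top$ for real vector polynomials $a,c$, and $|\beta-Fb|\le\delta/2$, then $|F|\ge\delta^{-2}/27$.*

*Proof.* Put $\varphi=a^\top b$ and $R=\beta-c\varphi$. For $|x|\le1/2$, the Cauchy–Schwarz inequality gives $\|R(x)\|\le(2/\sqrt3)|R|<\delta$.

We first show that $\varphi$ has no zero $\zeta$ with $|\zeta|\le1/2$. At such a zero, $R(\zeta)=\beta(\zeta)$. This is impossible if $\beta=(x,\delta)^\top$, or if $\beta=b$ and $\zeta$ is real, because then $\|\beta(\zeta)\|\ge\delta$.

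If $\beta=b$ and $\zeta$ is not real, write the second entry of $R$ as $\sum_h\gamma_hx^h$. The $\gamma_h$ are real, and $|\operatorname{Im}\zeta^h|\le h2^{1-h}|\operatorname{Im}\zeta|$. Taking imaginary parts in $\delta\zeta=\sum_h\gamma_h\zeta^h$ gives

$$
\delta\le\sum_{h\ge1}h2^{1-h}|\gamma_h|\le\sqrt{80/27}\;\frac\delta2<\delta,
$$

a contradiction.

Thus $\alpha=a/\varphi$ is analytic on a neighbourhood of $|x|\le1/2$, and $\alpha^\top b=1$. On $|x|=1/2$, the first entry of $c\varphi=\beta-R$ has modulus at least $1/4-2\delta\ge1/8$. Hence, on this circle,

$$
\|\alpha(x)\|=\frac{\|F(x)\|_F}{\|c(x)\varphi(x)\|}\le\frac{16}{\sqrt3}|F|\le10|F|.
$$

By Cauchy's estimate, the $h$-th Taylor coefficient of the second entry $\alpha_2$ has modulus at most $10|F|2^h$. These coefficients are real. At $x=\mathrm i\sqrt\delta$, the identity $\alpha^\top b=1$ reads $\mathrm i\,\delta^{3/2}\alpha_2(\mathrm i\sqrt\delta)=1$. Therefore

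$$
\delta^{-3/2}=|\operatorname{Im}\alpha_2(\mathrm i\sqrt\delta)|\le10|F|\sum_{h\text{ odd}}(2\sqrt\delta)^h\le27|F|\sqrt\delta .\qquad∎
$$

*Proof of Theorem 2.* The targets $\chi_t$ and $\chi_{t+1|t}$ correspond to the two choices of $\beta$ in Lemma 6. For $\delta=n^{-1/6}/16$, that lemma gives

$$
n|\beta-Fb|^2+\tfrac12|F|^2\ \ge\ \min\Big(\frac{n\delta^2}4,\ \frac{\delta^{-4}}{2\cdot27^2}\Big)=\frac{n^{2/3}}{1024}. \tag{8}
$$

Together with (7), this proves both lower bounds.

Let $\bar z_t^{(1)}$ and $\bar z_t^{(2)}$ be the group averages. Forecast the first group by $\bar z^{(2)}_t/\delta$ and the second by $\bar z^{(1)}_t-\bar z^{(2)}_{t-1}/\delta$. The common parts of these forecasts are $f_{t-1}$ and $\delta f_t$, which are the entries of $\chi_{t+1|t}$. The noise contributes $\delta^{-2}+(1+\delta^{-2})=1+512n^{1/3}$. ∎

*Proof of Proposition 2.* Concatenate blocks as in Example 1, all driven by the same factor, with group sizes $n_i$ and parameters $\delta_i=n_i^{-1/6}/16$. Let $m_i=2(n_1+\dots+n_i)$. Choose the sizes so that $n_i\ge64n_{i-1}$ and $n_i\delta_i^4\ge6m_{i-1}$.

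Fix $m=m_i$, and let $n,\delta,U,b$ refer to block $i$. Let $E(x)$ be the loading vector of the earlier blocks, padded with zeros, so that $|E|^2\le m_{i-1}$. Since $(\delta,-x)\,b=\delta^2$, we have $B=\sqrt n\,Mb$ with

$$
M=U+\frac{E(x)\,(\delta,-x)}{\delta^2\sqrt n}.
$$

On $|x|=1$ the second term has squared norm at most $6m_{i-1}/(n\delta^4)\le1$. The two terms occupy disjoint rows, so $\|M(x)\|^2\le2$.

Now put $F=U^\top CAM$, which has the form $ca^\top$. Parseval's identity gives $|F|^2\le2|CA|^2$, and $U^\top(D-CAB)=\sqrt n(\beta-Fb)$. By the equality in (7) and by (8), both total errors are at least $n_i^{2/3}/1024$. Since $m_i\le4n_i$, the claimed bounds follow.

It remains to check the conditions of PSY. The panel is a Gaussian moving average with bounded variances and independent white noise errors. It therefore has a spectral density and satisfies no exact finite linear relation. This gives their Conditions 1, 2(b), 2(c), 3(a) and 4.

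Their Condition 3(b) requires exactly three covariance eigenvalues to diverge. The fourth eigenvalue is one. At $v=(v_0,v_1,v_2)$, blocks $i-1$ and $i$ contribute to the Gram form of the loadings at least

$$
n_{i-1}\big\{(\delta_{i-1}v_0+v_2)^2+(\delta_iv_0+v_2)^2+\delta_{i-1}^2v_1^2\big\}\gtrsim n_{i-1}\delta_{i-1}^2\|v\|^2,
$$

because $\delta_i\le\delta_{i-1}/2$. As $n_{i-1}\delta_{i-1}^2\to\infty$, the third eigenvalue diverges. ∎

*Proof of Theorem 3.* We start with (b), using (7) with $\beta=b$. The constant coefficient $F_0=U^\top C_0A_0U$ has order $r+1$ and rank at most $r$. Choose a unit row vector $v$ with $vF_0=0$, and put $y=v(I-F)$. Since $\nu\ge1$, the coefficients of $y$ satisfy

$$
\|y_0\|=1,\qquad\|y_\nu\|\le|F|,\qquad|yb|\le|b-Fb|.
$$

Consider one of the blocks with $\nu+1$ rows. Write the corresponding part of $y$ as $(u,w)$, where $w$ is scalar, and the corresponding part of $yb$ as $R$. Comparing coefficients gives

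$$
R_h=u_{h-1}-\delta u_hJ+\delta w_h\iota^\top,\qquad u_{-1}=0.
$$

Multiply on the right by $\delta^hJ^h\iota$ and sum over $0\le h\le\nu$. The terms in $u$ telescope. Since $J^\nu=I$ and $\iota^\top J^h\iota=0$ for $0<h<\nu$, we obtain

$$
\sum_{h=0}^\nu\delta^hR_hJ^h\iota=\delta w_0+\delta^{\nu+1}(w_\nu-u_\nu J\iota).
$$

Let $X^2=|R|^2+\delta^{2\nu+2}\|(u_\nu,w_\nu)\|^2$. As $\delta\le1/2$, the Cauchy–Schwarz inequality gives $\delta|w_0|\le(4/3+2)^{1/2}X\le2X$. The equation for $R_0$ then gives $\delta\|u_0\|\le3X$. Hence $\delta^2\|(u_0,w_0)\|^2\le13X^2$.

For a scalar block, the entry of $y_0$ is itself a coefficient of $yb$. Summing over all blocks and using $\delta^{2\nu+2}\le1/n$, we find

$$
\delta^2\le13\big(|b-Fb|^2+|F|^2/n\big).
$$

By (7), the total error is at least $n\delta^2/13=n^{\nu/(\nu+1)}/52$, which proves (b).

The upper bound in (a) follows from Lemma 2 and (2). If $r<2q$, the lower bound follows from (b), since Example 2 satisfies Condition 1. If $r\ge2q$, then $\nu=0$. In that case let every series have the first factor as its common part. Then (7), with $n=m$, bounds the total error below by $m(1-F_0)^2+F_0^2\ge1/2$. ∎

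*Proof of Theorem 1.* The upper bounds follow from Lemmas 3 and 5 and from (2). The lower bound for $k=1$ is Theorem 3(b) with $q=r=1$. For $k\ge2$ it follows from Theorem 2, because Example 1 satisfies Condition 1 for every such $k$. ∎

*Proof of Proposition 3.* Take two groups of $n=\lfloor m/2\rfloor$ series with $b=(x^k,\ 1-x)^\top$. Let $\mathcal V=\{a^\top b:\deg a\le k_1\}$ and

$$
\mathcal S=\{c\varphi:\deg c\le k_2,\ \varphi\in\mathcal V\}.
$$

The set $\mathcal S$ is closed. Indeed, we may normalize $|\varphi|=1$, and then $|c\varphi|\gtrsim|c|$ by compactness.

Suppose $b=c\varphi\in\mathcal S$. The entries of $b$ are coprime, so $\varphi$ is a nonzero constant. The congruence $a_2(1-x)\equiv\varphi\pmod{x^k}$ then forces $a_2\equiv\varphi\,(1+x+\dots+x^{k-1})$, which contradicts $\deg a_2\le k-2$.

Thus $b$ is at a positive distance $\eta$ from $\mathcal S$, and $\eta$ does not depend on $m$. For every admissible pair $Fb\in\mathcal S$, so (7) gives $\mathcal R_m\ge n\eta^2/m\ge\eta^2/3$ for $m\ge2$. ∎
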